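\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pf}{\noindent\textit{Proof}. }
\newcommand{\eop}{\hfill$\square$\medskip}

\begin{document}

\title{A Steinitz lemma for robust sums of Lipschitz convex functions of two variables with applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that any $m$ convex functions on a square, all $1$-Lipschitz and bounded by $1$, can be ordered so that, for every $k$, the sum of the first $k$ differs from $k/m$ times the whole sum by at most an absolute constant. For functions of three or more variables no such constant exists, even if one only asks for a splitting into two parts. The proof rests on a dimension-free Steinitz lemma: given $\varepsilon>0$ and a sequence of functionals of norm at most one on a Hilbert space, every finite zero-sum family in the unit ball has an ordering along which the $r$-th functional of all partial sums is at most $C_\varepsilon r^{\varepsilon}$ in absolute value. These results are applied to exhaust robust sums by nested finite sums, to prove that Minkowski sums of compact convex subsets of the unit ball of $\R^d$ satisfy a Steinitz lemma if and only if $d\le 3$, and to order the constraints of inconsistent inequality systems in low dimension.
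\end{abstract}

\noindent Robust sum \textperiodcentered\ Steinitz lemma \textperiodcentered\ Discrepancy \textperiodcentered\ Minkowski sums \textperiodcentered\ Inconsistent convex inequality systems

\section{Introduction}

Dinh, Goberna and Volle \cite{DGV1,DGV2} associate with a family $(f_i)_{i\in I}$ of proper functions its \textit{robust sum}
\[
f(x)=\sum\nolimits_{i\in I}^{R}f_i(x):=\sup_{J\in\mathcal F(I)}\sum_{j\in J}f_j(x),
\]
where $\mathcal F(I)$ consists of the nonempty finite subsets of $I$. Two examples receive special attention in \cite{DGV2}. Robust sums of subaffine functions lead to Minkowski sums, and the robust sum of the constraints of an inconsistent system measures its $\ell_1$ infeasibility. As those authors point out, one has access to $f$ only through the finite sums, and these carry no weights.

We ask how faithfully an increasing chain of unweighted finite sums can follow $f$. Let $\Omega_n=[-1,1]^n$, and let $\mathcal C_n$ be the set of convex $1$-Lipschitz functions $h:\Omega_n\to[-1,1]$. The question reduces to the following one. Is there a constant $C$ such that any $f_1,\dots,f_m\in\mathcal C_n$ admit a permutation $\pi$ with
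\begin{equation}\label{main}
\max_{1\le k\le m}\ \max_{x\in\Omega_n}\Big|\sum_{j\le k}f_{\pi(j)}(x)-\frac km\sum_{i\le m}f_i(x)\Big|\le C\ ?
\end{equation}
A random permutation may give an error of order $\sqrt m$, whereas (\ref{main}) asks for an error comparable to a single term. We prove that \textit{such a constant exists if and only if $n\le2$} (Theorems \ref{Tconvex} and \ref{Tlower}).

For vectors in the unit ball of a $d$-dimensional normed space, the analogue of (\ref{main}) is the Steinitz lemma \cite{St}. For zero-sum families it holds with constant $d$ \cite{GS}. In the Euclidean case Banaszczyk \cite{Ba12} obtained $O(\sqrt d+\sqrt{\log m})$; see \cite{AH,BN} for the finite-dimensional problem, on which we make no claim of priority. In infinite dimension, Banaszczyk \cite{Ba90} proved a Steinitz lemma under a nuclearity assumption. Beck \cite{Be} showed that any sequence in the unit ball of $\ell_\infty$ can be signed so that the $r$-th coordinate of all partial sums is $O(r^{4+\varepsilon})$.

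The set $\mathcal C_2$ is infinite-dimensional, and a bound in each finite dimension does not suffice for (\ref{main}), because one permutation must serve all spatial scales. Our reduction needs a simultaneous bound that is independent of $m$ and grows like a power of $r$ smaller than $1/4$. Theorem \ref{TH} gives the growth $r^\varepsilon$, for every $\varepsilon>0$, for families in a Hilbert ball.

The closest results on sums of convex sets concern sums of segments. A zonoid in $\R^{n+1}$ can be approximated by a sum of $N$ segments within $O(N^{-1/2-3/(2n)})$, and this rate is optimal \cite{BLM,Ma,Si}; see \cite{RR} for the dependence on the dimension. The rate beats $1/N$ exactly when $n\le 2$, which suggests our threshold. Those results, however, produce one approximation for each $N$, and in low dimension they use weights. Here the summands are arbitrary, there are no weights, and the sums are nested. To our knowledge, neither (\ref{main}) for $n\le 2$ nor its failure for $n=3$ was known.

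Section 2 collects notation and tools. Section 3 proves the Steinitz lemma for sequences of functionals. Section 4 deduces (\ref{main}) for $n\le2$ and its version for robust sums, and Section 5 gives the counterexamples for $n\ge3$. Sections 6 and 7 apply the results to subaffine functions and to inconsistent systems.

\section{Preliminaries}

We write $\|\cdot\|$ for Euclidean and Hilbert norms, $\|\cdot\|_\infty$ for the supremum norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $s^+=\max\{s,0\}$. We use two published results. The first one is the Gram--Schmidt walk, with its subgaussian estimate expressed through moments.

\begin{lemma}[{\cite{BDGL}}]\label{LGS}
Let $w_1,\dots,w_N$ lie in a Euclidean unit ball and let $x\in[0,1]^N$. There is a random $\chi\in\{0,1\}^N$ such that
$\|\langle g,\sum_i(\chi_i-x_i)w_i\rangle\|_p\le C\sqrt p\,\|g\|$ for all $g$ and all $p\ge2$, where $C$ is an absolute constant.
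\end{lemma}

\begin{lemma}[{\cite{In}}]\label{LIng}
There is $c>0$ such that $\int_{-1}^1|\sum_k c_ke^{2\pi i\theta_ky}|^2dy\ge c\sum_k|c_k|^2$ for all finite families of complex numbers $c_k$ and of reals $\theta_k$ at mutual distances at least $1$.
\end{lemma}

Until the end of Section 3 we fix $\beta\in\,]0,1]$ and put
\[
p=8/\beta,\qquad \gamma=2+2/\beta,\qquad T=\operatorname{diag}(s^{-\beta})_{1\le s\le d}\ \text{ on }\R^d .
\]
Thus $\operatorname{tr}T^p\le2$. In these two sections $C$ denotes constants that depend only on $\beta$, and never on $d$ or on the number of vectors.

The next lemma is a variant of a determinant argument used in online row sampling \cite{CMP}.

\begin{lemma}\label{Ldet}
Let $\delta,\tau\in\,]0,1]$, and let $b_1,\dots,b_N$ satisfy $\|T^{-1}b_i\|\le1$. Put $G_i=(\delta^2/\tau)\mathrm{Id}+\sum_{l\le i}b_lb_l^{\top}$. If $\langle b_i,G_{i-1}^{-1}b_i\rangle>\tau$ for all $i$, then $N\le C\delta^{-\gamma}/\tau$.
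\end{lemma}

\pf Let $x=N\tau$ and $s_0=\lceil(2/\delta^2)^{1/(2\beta)}\rceil$. We have $\det G_i/\det G_{i-1}\ge1+\tau\ge2^\tau$. Hadamard's inequality gives
\[
x\log2\le\sum_s\log\Big(1+\frac{\tau}{\delta^{2}}\sum_ib_i(s)^2\Big)\le\frac{s_0\sqrt x}{\delta}+\frac{x\,s_0^{-2\beta}}{\delta^2}\le\frac{s_0\sqrt x}{\delta}+\frac x2,
\]
where we used $\log(1+u)\le\sqrt u$ for $s\le s_0$ and $\log(1+u)\le u$ for $s>s_0$. Hence $x\le Cs_0^2/\delta^2$. \eop

The following maximal inequality uses Ciesielski's idea \cite{Ci} of bounding a H\"older norm by Haar coefficients.

\begin{lemma}\label{Lmax}
Let $e$ be a random vector with $\|\langle g,e\rangle\|_p\le\|Tg\|$ for all $g\in\R^d$. Let $h_1,\dots,h_N$ be nonzero orthogonal vectors with $\sum_k\|h_k\|^2\le1$, and let $H_k=h_1+\dots+h_k$. Then $\big\|\max_k|\langle H_k,e\rangle|/\|H_k\|\big\|_p\le C$.
\end{lemma}

\pf Put $s_0=0$ and $s_k=\|H_k\|^2$. Define a linear contraction $U:L^2(0,1)\to\R^d$ by $U\psi=\sum_k\bar\psi_kh_k$, where $\bar\psi_k$ is the mean of $\psi$ on $[s_{k-1},s_k]$. Then $U\mathbf 1_{[0,s_k]}=H_k$. Let $\psi$ run over the orthonormal Haar basis. By the inequalities of Jensen and Bessel,
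\[
\mathbb E\sup_\psi|\langle U\psi,e\rangle|^p\le\sum_\psi\|TU\psi\|^p\le\sum_\psi\langle T^pU\psi,U\psi\rangle\le\operatorname{tr}T^p\le2 .
\]
It remains to expand $\mathbf 1_{[0,s_k]}$ in this basis and to note that
\[
\sum_\psi|\langle\mathbf 1_{[0,s]},\psi\rangle|\le s+\sum_{l\ge0}2^{l/2}\min\{s,2^{-l}\}\le C\sqrt s .
\]
\eop

Given a sequence $(g_r)_{r\ge1}$ in the unit ball of $\R^d$, we write $z[r]=\langle g_r,z\rangle$. For a sequence $V$ with $0\le V(r)=O(r^{4/p})$, let
\[
\Phi(z,V)=\Big(\sum_{r\ge1}r^{-4}\big(z[r]^2+V(r)\big)^{p/2}\Big)^{1/p}.
\]
This function is convex and $2$-Lipschitz in $z$ and nondecreasing in $V$, and $\Phi^p$ is continuously differentiable in $z$. We regard $V$ as a budget for future errors. The next lemma says that, after a suitable translation, an error costs only its square.

\begin{lemma}[Absorption]\label{Labs}
Let $L=3p^22^p$. Let $R,Y\subset\R^d$ be nonempty compact convex sets with $Y=-Y$, and assume that $\Phi(z+w,V)\le B$ for all $w\in R$. Then there exist $y\in Y$ and $g\in\R^d$ such that
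\[
\Phi(z+y+w+h,V')\le B
\]
whenever $w\in R$, $h=h_1+h_2$ with $h_1\in Y$ and $\langle g,h_2\rangle\le0$, and
\[
0\le V'(r)\le V(r)-L\max\Big\{h[r]^2,\ \max_{w'\in R}w'[r]^2\Big\}\quad\text{for all }r.
\]
\end{lemma}

\pf Put $\Psi=\max_{w\in R}\Phi(\cdot+w,V)^p$, and let $y$ minimize $\Psi(z+\cdot)$ on $Y$. There is $g\in\partial\Psi(z+y)$ with $\langle g,y\rangle=\min_Y\langle g,\cdot\rangle$. Since $-h_1\in Y$,
\begin{equation}\label{abs1}
\Psi(z+y)+\langle g,h\rangle\le\Psi(z+y)-\langle g,y\rangle\le\Psi(z)\le B^p.
\end{equation}
By the formula for the subdifferential of a maximum, $g$ is a convex combination of gradients of $\Phi(\cdot,V)^p$ at points $z+y+\bar w$ with $\bar w\in R$.

Consider scalars with $|s-\bar s|\le2\sigma$, $|u|\le\sigma$ and $0\le v'\le v-L\sigma^2$. Put $\phi(s)=(s^2+v)^{p/2}$ and $\omega=(s+u)^2+v\ge9\sigma^2$. Within distance $3\sigma$ of $s+u$ one has $0\le\phi''\le p^2(4\omega)^{p/2-1}$. Therefore
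\[
\phi(s+u)-\phi(s)-u\phi'(\bar s)\le L\sigma^2\omega^{p/2-1}.
\]
Replacing $v$ by $v'$ lowers $\phi(s+u)$ by at least $(v-v')\omega^{p/2-1}$, so that
\[
\big((s+u)^2+v'\big)^{p/2}\le\phi(s)+u\phi'(\bar s).
\]
Apply this with $s=(z+y+w)[r]$, $\bar s=(z+y+\bar w)[r]$ and $u=h[r]$. Summing over $r$ with weights $r^{-4}$ and averaging over $\bar w$, we get
$\Phi(z+y+w+h,V')^p\le\Psi(z+y)+\langle g,h\rangle$. Now use (\ref{abs1}). \eop

\section{Ordering vectors: a Steinitz lemma for sequences of functionals}

\begin{theorem}[Dimension-free Steinitz lemma]\label{TH}
For every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. Let $v_1,\dots,v_m$ and $g_1,g_2,\dots$ belong to the unit ball of a real Hilbert space, with $\sum_iv_i=0$. Then there is a permutation $\pi$ such that
\[
\Big|\Big\langle g_r,\sum_{j\le k}v_{\pi(j)}\Big\rangle\Big|\le C_\varepsilon r^{\varepsilon}\quad\text{for all }k\le m\text{ and all }r\ge1 .
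\]
\end{theorem}

The order will be built by repeated bisection. Each bisection creates a rounding error, and these errors must not add up over the roughly $\log m$ generations. As long as a direction is well represented in a cell, we cancel the error in that direction by slightly biasing the next bisection. When it ceases to be well represented, we pay for it through Lemma \ref{Labs}. These payments are attached to mutually orthogonal subspaces, so their total is bounded.

We start with a reduction. Assume $\varepsilon\le2$ and let $\beta=\varepsilon/2$. Discard the null $v_i$, and project the $g_r$ onto the span $\R^d$ of the $v_i$. Choose an orthonormal basis in which $g_r$ is supported by the first $r$ coordinates. Replace $v_i$ by $Tv_i$ and $g_r$ by $r^{-\beta}T^{-1}g_r$. It then suffices to prove the bound $Cr^\beta$ under the assumptions
\begin{equation}\label{red}
v_i\ne0,\quad\|T^{-1}v_i\|\le1,\quad\sum\nolimits_iv_i=0,\quad\operatorname{span}\{v_i\}=\R^d,\quad\|g_r\|\le1 .
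\end{equation}
They are in force for the rest of the section. Put $\alpha=1/(4\gamma)\le1/16$ and $\kappa=2^{\alpha/2}$.

\subsection*{Levels and an orthogonal filtration}

The \textit{level} $\nu_i$ of an index $i$ is the largest integer $\nu\ge0$ with the following property: for every integer $t\ge0$ there is $a\in\R^m$ such that
\begin{equation}\label{level}
\|a\|_\infty\le2^{t/2-\nu},\qquad\|a\|^2\le2^{t/2-\nu},\qquad\Big\|v_i-\sum_la_lv_l\Big\|\le2^{-\alpha t}.
\end{equation}
The property holds for $\nu=0$, and it fails for large $\nu$ because $v_i\ne0$. We renumber so that $\nu_1\le\dots\le\nu_m$.

\begin{lemma}\label{Llevel}
For each integer $\nu\ge0$, at most $C2^\nu$ indices have level at most $\nu$.
\end{lemma}

\pf Fix $t$, and put $\delta=2^{-\alpha t}$ and $\tau=2^{t/2-\nu-1}$. We count the indices for which (\ref{level}), with $\nu+1$ in place of $\nu$, has no solution. There are none if $\tau\ge1$. Otherwise start with $E=\{1,\dots,m\}$, write $G=(\delta^2/\tau)\mathrm{Id}+\sum_{l\in E}v_lv_l^\top$, and delete from $E$ an index with $\langle v_i,G^{-1}v_i\rangle>\tau$ for as long as there is one, updating $G$. In reverse order, the deleted vectors satisfy the hypothesis of Lemma \ref{Ldet}. Their number is thus at most $C2^{\nu-t/4}$.

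For a remaining index $i$, put $a_l=\langle v_l,G^{-1}v_i\rangle$ on $E$ and $a_l=0$ elsewhere. Then $|a_l|\le\tau$ by the Cauchy--Schwarz inequality. Moreover $v_i-\sum_l a_lv_l=(\delta^2/\tau)G^{-1}v_i$ and
\[
\|a\|^2+(\delta^2/\tau)\|G^{-1}v_i\|^2=\langle v_i,G^{-1}v_i\rangle\le\tau .
\]
So $a$ is a solution. Summing over $t$ finishes the proof. \eop

For each integer $t\ge0$, scan the indices from $m$ down to $1$. Select $i$ if $\langle v_i,G^{-1}v_i\rangle>1$, where $G$ is $4^{-t}\mathrm{Id}$ plus the sum of the matrices $v_lv_l^\top$ already selected in this scan. By Lemma \ref{Ldet}, at most $C2^{\gamma t}$ indices are selected. Let $q$ run over all pairs $(t,i)$ with $i$ selected in scan $t$, and put
\[
b_q=v_i,\qquad\nu_q=\nu_i,\qquad\rho_q=2^{-(\gamma+1)t}.
\]
Then $\rho_q\le1$ and $\sum_q\rho_q\le C$. Define a matrix and a symmetric compact convex set by
\[
A=\sum_q\rho_q^6\kappa^{2\nu_q}b_qb_q^\top,\qquad Z=\sum_q\rho_q^2\kappa^{\nu_q}[-b_q,b_q].
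\]
For $k\in\mathbb Z$, let $Q_k$ be the spectral projection of $A$ for $[0,\kappa^{2k}[$, and let $P_k=\mathrm{Id}-Q_k$ and $\Delta_k=Q_{k+1}-Q_k$. Only finitely many $\Delta_k$ are nonzero.

\begin{lemma}\label{Lfilt}
$(i)$ There is $\lambda\in\,]0,1[$, depending only on $\beta$, such that $\|Q_kv_i\|\le C\lambda^{3(\nu_i-k)}$ for all $i,k$. In particular, $A$ is invertible and $\sum_k\Delta_k=\mathrm{Id}$.\newline
$(ii)$ There are vectors $z_q$ with $\sum_k\kappa^{2k}\|\Delta_kz_q\|^2\le1$ such that $u\in\omega Z$ whenever $\rho_q|\langle z_q,u\rangle|\le\omega$ for all $q$.
\end{lemma}

\pf $(i)$ Whether or not $i$ is selected in scan $t$, we have $v_iv_i^\top\preceq4^{-t}\mathrm{Id}+\sum_l v_lv_l^\top$, where $l$ runs over the indices $l\ge i$ selected in that scan. These have level at least $\nu_i$. Testing on unit vectors in the range of $Q_k$ gives
\[
\|Q_kv_i\|^2\le4^{-t}+2^{6(\gamma+1)t}\kappa^{2(k-\nu_i)}.
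\]
For $k\le\nu_i$, take $t=\lfloor c(\nu_i-k)\rfloor$ with $2^{6(\gamma+1)c}=\kappa$. Both terms then decay geometrically in $\nu_i-k$. For $k>\nu_i$ the estimate is trivial. Letting $k\to-\infty$ shows that $\ker A$ is orthogonal to every $v_i$.

$(ii)$ Put $\tilde b_q=\rho_q^3\kappa^{\nu_q}b_q$ and $z_q=A^{-1}\tilde b_q$. Since $\tilde b_q\tilde b_q^\top\preceq A$, we have $\sum_k\kappa^{2k}\|\Delta_kz_q\|^2\le\langle z_q,Az_q\rangle\le1$. The second assertion follows from $u=\sum_q\langle z_q,u\rangle\tilde b_q$. \eop

We shall measure errors with
\[
\mu_k(r)=r^{4/p}\|\Delta_kg_r\|^2,\qquad N_k=\{w\in\kappa^{-k}Z:\ w[r]^2\le\mu_k(r)\text{ for all }r\}.
\]
The sets $N_k$ are symmetric, compact and convex, and $\sum_k\mu_k(r)\le r^{4/p}$.

\subsection*{Bisection}

The set $\{1,\dots,m\}$ is the \textit{cell} of depth $0$. Each cell $I$ of depth $j$ with $|I|\ge2$ is split, by means of some $\chi\in\{0,1\}^I$, into two cells of depth $j+1$. The cell $I^1=\{i:\chi_i=1\}$ is placed before the cell $I^0=\{i:\chi_i=0\}$. The vector $\chi$ is a rounding of a vector $x\in\R^I$ with
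\begin{equation}\label{bias}
|x_i-\tfrac12|\le\eta_j,\qquad\text{where }\ \sum\nolimits_{j\ge0}\eta_j\le\tfrac14 .
\end{equation}
The numbers $\eta_j$ are specified later, and only (\ref{bias}) is used until then. Put $\xi=\chi-x$. The smallest index of $I$ is its \textit{leader} $\ell$.

Give every index the weight $\varpi_i=1$ at depth $0$. Multiply it by $x_i$ on passing to $I^1$ and by $1-x_i$ on passing to $I^0$. By (\ref{bias}), $2^{-j-1}\le\varpi_i\le2^{-j+1}$ at depth $j$. For each $q$ and each $t\ge 0$, fix a solution $a$ of (\ref{level}) for $b_q$ and $\nu_q$. With $\tau=2^{t/2-\nu_q}$, put
\[
W_{q,t}(I)=\sum_{i\in I}\varpi_i^{-1}\big(a_iv_i,\ a_i^2/\tau\big)\in\R^d\times\R .
\]
Given a constant $K_1$, we impose two conditions on a split at depth $j$:

\begin{itemize}
\item[(S1)] The two smallest indices of $I$ are separated. For each $s$, the sum of the $\xi_i$ over the $s$ smallest indices of $I$ is at most $K_1s^{3/4}$ in absolute value.
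\item[(S2)] For all $q$, all $0\le t<\nu_q-j$ and $I'\in\{I^0,I^1\}$,
\[
\|W_{q,t}(I')-W_{q,t}(I)\|\le K_1\rho_q^{-1/2}(2^j\tau)^{1/4}\|W_{q,t}(I)\|^{1/2}.
\]
\end{itemize}

By (S1) both parts are nonempty, so the process ends with singletons and defines an order. Call a cell \textit{regular} if all the splits leading to it satisfy (\ref{bias}), (S1) and (S2).

\begin{lemma}\label{Lreg}
Let $I$ be a regular cell of depth $j$. With constants depending only on $\beta$ and $K_1$, the following statements hold:\newline
$(i)$ Every $i\in I\setminus\{\ell\}$ satisfies $\nu_i\ge j-C_*$.\newline
$(ii)$ If $t=\nu_q-j\ge0$, there is $c\in\R^I$ with $\|c\|_\infty\le2^{1-t/2}$ and $\|b_q-\sum_{i\in I}c_iv_i\|\le C\rho_q^{-1}2^{-\alpha t}$.
\end{lemma}

\pf $(i)$ Fix $0\le\nu\le j$. Let $n_k$ be the number of indices of level at most $\nu$ in the ancestor of $I$ of depth $k$. They are the smallest indices of that cell, so (S1) gives $n_{k+1}\le(\frac12+\eta_k)n_k+K_1n_k^{3/4}$. Hence
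\[
n_{k+1}^{1/4}\le(\tfrac12+\eta_k)^{1/4}n_k^{1/4}+K_1 .
\]
Lemma \ref{Llevel} and (\ref{bias}) now give $n_\nu\le C_*$ for an integer constant $C_*$. By (S1) again, $n_k$ strictly decreases as long as $n_k\ge2$. Thus $n_j\le1$ when $\nu\le j-C_*$, which proves $(i)$.

$(ii)$ Take $c_i=a_i/\varpi_i$, so that $|c_i|\le2^{j+1}\tau=2^{1-t/2}$. Put $\epsilon_k=K_1\rho_q^{-1/2}(2^k\tau)^{1/4}$ and $E=\sum_{k<j}\epsilon_k\le C\rho_q^{-1/2}2^{-t/8}$. At depth $0$ one has $\|W_{q,t}\|\le3$, and the split at depth $k$ increases $\|W_{q,t}\|^{1/2}$ by at most $\epsilon_k/2$. So the total change of $W_{q,t}$ is at most $E(2+E)\le C\rho_q^{-1}2^{-t/8}$. Its first component is $\sum_{i\in I}c_iv_i$ at the end, and is within $2^{-\alpha t}$ of $b_q$ at the start. \eop

\begin{lemma}[One split]\label{Lsplit}
There are constants $K_1$ and $K\ge1$, depending only on $\beta$, with the following property. Let $I$ be a regular cell of depth $j$ with $|I|\ge2$, let $x$ satisfy (\ref{bias}), and let $\chi_\ell\in\{0,1\}$ be prescribed. Then there is a split satisfying (S1) and (S2) for which $e=\sum_{i\in I\setminus\{\ell\}}\xi_iv_i$ satisfies
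\begin{align}
\Delta_ke&\in K\lambda^{j-k}N_k&&(k<j),\label{n1}\\
\Delta_ke&\in K\kappa^{-k}Z&&(k\ge j),\label{n2}\\
((P_j-P_{j'})e)[r]^2&\le K^2\sum\nolimits_{j\le k<j'}\mu_k(r)&&(j'>j,\ r\ge1).\label{n3}
\end{align}
Moreover, (\ref{n2}) and (\ref{n3}) hold with $v_\ell$ in place of $e$.
\end{lemma}

\pf By Lemmas \ref{Lfilt}$(i)$ and \ref{Lreg}$(i)$, there is $c_*=c_*(\beta,K_1)>0$ such that, for $i\in I\setminus\{\ell\}$, each of the three components of
\[
w_i=\Big(\mathbf e_i,\ \ T^{-1}v_i,\ \ c_*\sum_{k<j}\lambda^{2(k-j)}\Delta_kv_i\Big)
\]
has norm at most $1$. Here $(\mathbf e_i)$ is the canonical basis of $\R^I$. Give the second smallest index the value $1-\chi_\ell$. Round the other indices at random by applying Lemma \ref{LGS} to the vectors $w_i/\sqrt3$. Adding the deterministic terms by the triangle inequality, we obtain, for all $c\in\R^I$ and $g\in\R^d$,
\begin{gather}
\Big\|\sum_{i\in I}c_i\xi_i\Big\|_p\le C_0\|c\|,\label{m1}\\
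\|\langle g,e\rangle\|_p\le C_0\|Tg\|,\qquad\|\langle g,\Delta_ke\rangle\|_p\le\frac{C_0}{c_*}\lambda^{2(j-k)}\|\Delta_kg\|\quad(k<j).\label{m2}
\end{gather}
The constant $C_0$ depends only on $p$, and not on $K_1$.

By (\ref{m1}), condition (S1) fails with probability at most $(C_0/K_1)^p\sum_ss^{-p/4}$. Next,
\[
W_{q,t}(I^1)-W_{q,t}(I)=\sum_{i\in I}\frac{\xi_i}{x_i\varpi_i}\big(a_iv_i,\ a_i^2/\tau\big),
\]
and the same formula holds for $I^0$ with $x_i-1$ in place of $x_i$. Applying (\ref{m1}) to each coordinate, we see that the mean square of either difference is at most
\[
32C_0^2\sum_{i\in I}a_i^2/\varpi_i^2\le64C_0^2\,2^j\tau\,\|W_{q,t}(I)\| .
\]
Since $2^j\tau\le2^{-t/2}$ in (S2), that condition fails with probability at most $128C_0^2K_1^{-2}\sum_{q,t}\rho_q2^{-t/4}$. Fix $K_1$ so that both failure probabilities are below $1/4$. This also fixes $C_*$ and $c_*$.

By (\ref{m2}) and Markov's inequality,
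\begin{align*}
\mathbb P\big(\rho_q|\langle z_q,\Delta_ke\rangle|>K\lambda^{(j-k)^+}\kappa^{-k}\big)&\le CK^{-2}\rho_q^2\kappa^{2k}\|\Delta_kz_q\|^2,\\
\mathbb P\big(|(\Delta_ke)[r]|>K\lambda^{j-k}\mu_k(r)^{1/2}\big)&\le CK^{-p}r^{-2}\lambda^{p(j-k)}\qquad(k<j).
\end{align*}
Lemma \ref{Lmax}, applied to $e/C_0$ and the nonzero vectors $\Delta_kg_r$ with $k\ge j$, shows that for a given $r$ the inequalities (\ref{n3}) hold for all $j'$, except with probability $CK^{-p}r^{-2}$. The sum of all these probabilities over $q$, $k$ and $r$ is below $1/4$ for large $K$. Together with Lemma \ref{Lfilt}$(ii)$, this gives a split with all the required properties.

The assertion on $v_\ell$ follows from $\|v_\ell\|\le1$, Lemma \ref{Lfilt}$(ii)$ and the Cauchy--Schwarz inequality. \eop

We now specify the biases. Put $M=3K(1-\lambda)^{-1}(1-\kappa^{-1})^{-1}$ and
\[
\eta_j=4M\sum_{q:\ \nu_q-j\ge t_0}\rho_q^2\big(\kappa/\sqrt2\big)^{\nu_q-j}.
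\]
Since $\kappa<\sqrt2$, we can choose $t_0=t_0(\beta)\ge0$ so that $\sum_j\eta_j\le1/4$.

\begin{lemma}[Steering]\label{Lsteer}
There are $\zeta_j\ge0$ with $\sum_{j\ge0}\zeta_j\le C$ such that, for every regular cell $I$ of depth $j$ and every $u\in2M\kappa^{-j}Z$, some $x$ satisfying (\ref{bias}) has
\[
\Big\|u-\sum_{i\in I\setminus\{\ell\}}(x_i-\tfrac12)v_i\Big\|\le\zeta_j .
\]
\end{lemma}

\pf Write $u=\sum_qs_qb_q$ with $|s_q|\le2M\rho_q^2\kappa^{\nu_q-j}$. If $\nu_q-j\ge t_0$, replace $b_q$ by its approximation from Lemma \ref{Lreg}$(ii)$. Drop the other terms. This gives coefficients $x_i-\frac12$ of size at most $\eta_j$. After omitting the leader, the error is at most
\[
\zeta_j:=\eta_j+CM\sum_{q:\ \nu_q-j\ge t_0}\rho_q\kappa^{-(\nu_q-j)}+2M\sum_{q:\ \nu_q-j<t_0}\rho_q\kappa^{\nu_q-j}.
\]
To bound $\sum_j\zeta_j$, sum first over $j$ and then over $q$. \eop

\subsection*{Proof of Theorem \ref{TH}}

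Put
\[
R_j=\frac K{1-\lambda}\sum_{k<j}\lambda^{j-k}N_k,\qquad\tilde\mu_j=\sum_{k\le j}\lambda^{j-k}\mu_k,\qquad U_j=K_2\sum_{k\ge j}\tilde\mu_k ,
\]
where $K_2=K_2(\beta)$ is chosen below. The set $R_j$ is a reserve for the errors (\ref{n1}). We have $U_j(r)\le CK_2r^{4/p}$ and, by the Cauchy--Schwarz inequality,
\begin{equation}\label{Rbox}
w[r]^2\le C\tilde\mu_j(r)\quad\text{for all }w\in R_j .
\end{equation}
The leader of a cell remains the leader of each descendant that contains it. For a cell $I$ of depth $j$, let $j_0\le j$ be the depth at which its leader first became a leader, and put $V_I=U_j+U_{j_0}$.

Each split creates a \textit{cut} $c$ between its two parts. Let $D_c$ be the sum of all the vectors placed before $c$. The two ends of the whole list are also cuts, with $D_c=0$. The vectors $D_c$ are the partial sums that we must bound.

A cut $c$ made in a cell with leader $\ell$ will receive a number $\theta\in[0,1]$. We put $\widehat D_c=D_c+(\theta-\chi_\ell)v_\ell$, so that $v_\ell$ is counted with coefficient $\theta$. For a cell $I'$ with end $c$, let $D_c^{I'}=\widehat D_c$ if $\ell\in I'$, and $D_c^{I'}=D_c$ otherwise. For the two extreme cuts let $D_c^{I'}=0$.

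We construct regular cells by induction on the depth, maintaining the following property, where $B_{j+1}=B_j+2\zeta_j$.

\begin{itemize}
\item[(H)] If $c$ is an end of a cell $I$ of depth $j$, there is $u\in M\kappa^{-j}Z$ such that $\Phi(D_c^I+u+w,V_I)\le B_j$ for all $w\in R_j$.
\end{itemize}

For the two extreme cuts, (H) holds at all depths with $u=0$, provided that $B_0=B_0(\beta,K_2)$ is large enough. Indeed, $w[r]^2+V_I(r)\le C(1+K_2)r^{4/p}$.

Let $I$ be a cell of depth $j$ with $|I|\ge2$. Let $a$ and $b$ be its left and right ends, and let $u_a,u_b$ be given by (H).

\medskip\noindent\textit{Choice of the split}. If the leader of an ancestor of $I$ lies in $I$, it is the leader $\ell$ of $I$. Hence
\begin{equation}\label{mid}
\tfrac12(D_a^I+D_b^I)=D_a+\theta v_\ell+\tfrac12\sum_{i\in I\setminus\{\ell\}}v_i
\end{equation}
for some $\theta\in[0,1]$. We attach this $\theta$ to the new cut $c$. Put $u=\frac12(u_a+u_b)$ and $z=\frac12(D_a^I+D_b^I)+u$. By convexity, $\Phi(z+w,V_I)\le B_j$ for all $w\in R_j$.

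Apply Lemma \ref{Labs} with $R=R_j$ and $Y=M\kappa^{-j}Z$ to obtain $y$ and $g$. Apply Lemma \ref{Lsteer} to $u+y$ to obtain $x$. Choose $\chi_\ell\in\{0,1\}$ such that
\begin{equation}\label{side}
(\chi_\ell-\theta)\langle g,Q_jv_\ell\rangle\le0 ,
\end{equation}
and split $I$ by Lemma \ref{Lsplit}. By (\ref{mid}),
\begin{equation}\label{hatD}
\|\widehat D_c-(z+y+e)\|\le\zeta_j .
\end{equation}

\noindent\textit{The estimate at the new cut}. Let $j'>j$, and consider the two cases
\[
(s,V')=(0,\ U_{j'}+U_{j_0})\qquad\text{and}\qquad(s,V')=(\chi_\ell-\theta,\ U_{j'}+U_j).
\]
Put $u'=-P_{j'}(e+sv_\ell)$. By (\ref{n2}) for $e$ and $v_\ell$, we have $u'\in M\kappa^{-j'}Z$. We claim that, in both cases,
\begin{equation}\label{claim}
\Phi(\widehat D_c+sv_\ell+u'+w',V')\le B_{j+1}\quad\text{for all }w'\in R_{j'} .
\end{equation}

Write $w'=w_1+w_2$, with $w_1\in\lambda^{j'-j}R_j$ and $w_2\in\frac K{1-\lambda}\sum_{j\le k<j'}\lambda^{j'-k}N_k$. Then $e+sv_\ell+u'+w'=w+h_1+h_2$, where
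\[
w=Q_je+w_1,\qquad h_1=(P_j-P_{j'})(e+sv_\ell)+w_2,\qquad h_2=sQ_jv_\ell .
\]
We examine these three vectors in turn.

By (\ref{n1}), $Q_je\in(1-\lambda)R_j$. As $w_1\in\lambda R_j$, we get $w\in R_j$.

By (\ref{n2}), (\ref{n3}) and the definition of $N_k$,
\[
h_1\in M\kappa^{-j}Z=Y,\qquad h_1[r]^2\le C\sum_{j\le k<j'}\mu_k(r).
\]

In the first case $h_2=0$. In the second one, $\langle g,h_2\rangle\le0$ by (\ref{side}). Either $j_0=0$, or $\ell$ was not a leader at depth $j_0-1$. So $\nu_\ell\ge j_0-1-C_*$ by Lemma \ref{Lreg}$(i)$, and Lemma \ref{Lfilt}$(i)$ gives $|(\Delta_kv_\ell)[r]|\le C\lambda^{j_0-k}\mu_k(r)^{1/2}$ for $k<j_0$. Splitting $Q_j=Q_{j_0}+(Q_j-Q_{j_0})$, we find
\[
h_2[r]^2\le C\tilde\mu_{j_0}(r)+2\sum_{j_0\le k<j}\mu_k(r)\le C\sum_{j_0\le k\le j}\tilde\mu_k(r).
\]

Now $V_I-V'$ equals $K_2\sum_{j\le k<j'}\tilde\mu_k$ in the first case and $K_2\sum_{j_0\le k<j'}\tilde\mu_k$ in the second. The constants in the last two displays and in (\ref{Rbox}) do not depend on $K_2$. So, for $K_2$ large enough, Lemma \ref{Labs} yields $\Phi(z+y+w+h_1+h_2,V')\le B_j$. Since $\Phi$ is $2$-Lipschitz, (\ref{hatD}) gives (\ref{claim}).

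\medskip\noindent\textit{Conclusion}. Let $I'$ be any later cell with end $c$, and let $j'$ be its depth. If $\ell\in I'$, then $D_c^{I'}=\widehat D_c$ and $V_{I'}=U_{j'}+U_{j_0}$, so the first case of (\ref{claim}) gives (H). If $\ell\notin I'$, the leader of $I'$ became a leader after depth $j$. Then $V_{I'}\le U_{j'}+U_j$ and $D_c^{I'}=\widehat D_c+(\chi_\ell-\theta)v_\ell$, so the second case gives (H). This completes the induction.

Finally, use the second case of (\ref{claim}) with $w'=0$ and with $j'$ so large that $P_{j'}=0$. It gives
\[
r^{-4/p}|D_c[r]|\le\Phi(D_c,V')\le B_0+2\sum_k\zeta_k\le C .
\]
As $4/p\le\beta$, this is the bound required under (\ref{red}). \eop

\section{Ordering convex functions: one and two variables}

We test functions by their second differences on dyadic grids, as in a Faber--Schauder expansion. Let $G_k$ be the set of points of $\Omega_n$ with all coordinates in $-1+2^{1-k}\mathbb Z$. Put $Y_0=G_0$, the set of vertices, and $Y_k=G_k\setminus G_{k-1}$. For $y\in Y_0$, let $c_y(F)=F(y)$. For $y\in Y_k$ with $k\ge1$, let $S$ be the set of coordinates in which $y$ is off the previous grid, and let $d_y=2^{1-k}\mathbf 1_S$. Then $y\pm d_y\in G_{k-1}$, and we put
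\[
c_y(F)=\tfrac12\big(F(y+d_y)+F(y-d_y)\big)-F(y).
\]
Induction over the grids shows that every continuous $F:\Omega_n\to\R^s$ satisfies
\begin{equation}\label{FS}
\|F\|_\infty\le\sum_{k\ge0}\max_{y\in Y_k}\|c_y(F)\| .
\end{equation}

\begin{proposition}\label{PHolder}
Let $\Lambda$ be a linear map from an inner product space to the continuous functions $\Omega_n\to\R^s$. Assume that, for some $a,b>0$,
\[
\|c_y(\Lambda v)\|\le b\,2^{-ak}\|v\|\quad\text{for all }v,\text{ all }k\text{ and all }y\in Y_k .
\]
Then any $v_1,\dots,v_m$ of norm at most $1$ admit a permutation $\pi$ such that, with $C=C(n,s,a,b)$,
\[
\Big\|\sum_{j\le l}\Lambda v_{\pi(j)}-\frac lm\sum_{i\le m}\Lambda v_i\Big\|_\infty\le C\quad\text{for all }l\le m .
\]
\end{proposition}

\pf Work in the span of the $v_i$, and let $\bar v$ be their mean. Enumerate the components of the maps $b^{-1}2^{ak}c_y\circ\Lambda$, $y\in Y_k$, by increasing $k$. They have norm at most $1$, and those of generation $k$ have index $r\le C2^{nk}$. Apply Theorem \ref{TH} to the vectors $(v_i-\bar v)/2$ with $\varepsilon=a/(2n)$. Each function $F$ to be estimated then satisfies $\|c_y(F)\|\le C2^{-ak/2}$ for $y\in Y_k$. We conclude by (\ref{FS}). \eop

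\begin{theorem}[Steinitz lemma for convex functions]\label{Tconvex}
Let $n\le2$. There is an absolute constant $C$ such that any $f_1,\dots,f_m\in\mathcal C_n$ admit a permutation satisfying (\ref{main}). The same holds for maps $f_i:\Omega_n\to\R^s$ with components in $\mathcal C_n$, with $C$ depending only on $s$.
\end{theorem}

\pf Let $h\in\mathcal C_n$ and $k\ge1$. For $y\in Y_k$ we have $0\le c_y(h)\le\|d_y\|\le C2^{-k}$. The points of $Y_k$ with a given set $S$ lie on at most $C2^{k(n-1)}$ lines parallel to $\mathbf 1_S$. On one such line the segments $[y-d_y,y+d_y]$ do not overlap. Also, $c_y(h)$ is at most $\frac12\|d_y\|$ times the increase of the slope of $h$ along the corresponding segment. The total increase of the slope is at most $2$. Hence
\[
\sum_{y\in Y_k}c_y(h)\le C2^{k(n-2)},\qquad\sum_{y\in Y_k}c_y(h)^2\le C2^{k(n-3)}\le C2^{-k}.
\]
The $f_i$ are therefore bounded, by a constant depending only on $s$, in the inner product space of continuous maps with finite norm
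\[
\Big(\sum_{k\ge0}2^{k/2}\sum_{y\in Y_k}\|c_y(F)\|^2\Big)^{1/2}.
\]
Apply Proposition \ref{PHolder} with $\Lambda$ the inclusion, $a=1/4$ and $b=1$. \eop

\begin{corollary}[Exhaustion of the robust sum]\label{Crobust}
Let $n\le2$, and let $(f_i)_{i\in I}$ be a nonempty family in $\mathcal C_n$ whose robust sum $f$ is finite on $\Omega_n$. There is a nondecreasing family $(J_t)_{0\le t\le1}$ in $\mathcal F(I)$ such that, with an absolute constant $C$,
\[
\Big\|\sum\nolimits^R_{j\in J_t}f_j-tf\Big\|_\infty\le C\quad\text{and}\quad\Big\|\sum_{j\in J_t}f_j^+-tf\Big\|_\infty\le C\qquad\text{for all }t\in[0,1].
\]
\end{corollary}

\pf At a given point, the robust sum of a nonempty subfamily is the sum of its positive parts if some term is positive, and is the supremum of its terms otherwise. So it differs from the sum of the positive parts by at most $1$. By convexity, $\|f_i^+\|_\infty\le\sum_{y\in G_0}f_i^+(y)$, and therefore $\sum_i\|f_i^+\|_\infty<\infty$.

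Choose $J\in\mathcal F(I)$ with $\sum_{i\notin J}\|f_i^+\|_\infty\le1$, and order $(f_j^+)_{j\in J}$ by Theorem \ref{Tconvex}. Let $J_t$ consist of the first $k=\max\{1,\lfloor t|J|\rfloor\}$ indices. Replacing $k/|J|$ by $t$ in (\ref{main}) costs at most $1$, and both estimates follow. \eop

\begin{corollary}[Sequences with bounded remainder]\label{Cseq}
Let $n\le2$, let $\mathcal K\subset\mathcal C_n$ be closed for $\|\cdot\|_\infty$, and let $f$ belong to the closed convex hull of $\mathcal K$. There is a sequence $(h_j)$ in $\mathcal K$ such that $\|\sum_{j\le k}h_j-kf\|_\infty\le C$ for all $k\ge1$, where $C$ is an absolute constant.
\end{corollary}

\pf The function $f$ is a limit of means of finite lists in $\mathcal K$ whose lengths tend to infinity. Order each list by Theorem \ref{Tconvex}. The set $\mathcal K$ is compact by the Arzel\`a--Ascoli theorem. Along a diagonal subsequence, the $j$-th term therefore converges to some $h_j\in\mathcal K$ for every $j$. Pass to the limit in (\ref{main}) with $k$ fixed. \eop

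\begin{remark}
Corollary \ref{Cseq} applies to the expectation of any random element of $\mathcal C_2$, with $\mathcal K$ the support of its law. It gives one sequence of equally weighted scenarios whose uniform error is at most $C/k$ for every sample size $k$, whatever the dimension of the random data.
\end{remark}

\section{Three or more variables: unbounded discrepancy}

\begin{theorem}[Failure of the Steinitz lemma]\label{Tlower}
Let $n\ge3$. There is $c_n>0$ such that, for all large $m$, some nonnegative $f_1,\dots,f_m\in\mathcal C_n$ satisfy
\[
\min_{\chi\in\{-1,1\}^m}\Big\|\sum_i\chi_if_i\Big\|_\infty\ge
\begin{cases}c_3\sqrt{\log m},&\text{if }n=3,\\ c_n\,m^{\frac12-\frac3{2n}},&\text{if }n\ge4.\end{cases}
\]
Consequently, neither (\ref{main}) nor Corollary \ref{Crobust} holds with a constant depending only on $n$.
\end{theorem}

\pf We place many oscillating functions on top of a much smaller number of convex ones. We then add the contributions of different scales by orthogonality, as in Roth's method \cite{Ro}. In this proof the constants depend only on $n$.

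\medskip\noindent\textit{The functions}. Write $x=(y,s)\in\R^{n-1}\times\R$. For a large integer $K$ and each integer $l\in\,]3K/4,K]$, put $q=2^l$ and $N=q^2$. Let
\[
F_N(u)=\sum_{|k|<N}\Big(1-\frac{|k|}N\Big)e^{2\pi iku}=\frac{\sin^2\pi Nu}{N\sin^2\pi u},\qquad P_N(u)=\frac N{1+N^2\sin^2\pi u}.
\]
One has $|F_N^{(k)}|\le CN^kP_N$ for $k=0,1,2$. This follows from the first expression for $F_N$ within distance $1/N$ of the integers, and from the second one elsewhere. Also $\int_0^1P_N\le1$. Let $\Psi_N$ be the $1$-periodic function of mean zero with $\Psi_N''=P_N-\int_0^1P_N$. Both $\Psi_N$ and $\Psi_N'$ are bounded uniformly in $N$.

For $a\in q^{-1}\{1,\dots,q\}^{n-1}$, $\xi\in\{1,\dots,q\}^{n-1}$ and $t\in\{1,\dots,N\}$, put
\[
u=s+\langle a,y\rangle-t/N,\qquad\phi_{a,\xi,t}(x)=N^{-2}F_N(u)\cos2\pi\big(3Nu+\langle\xi,y\rangle\big).
\]
There are $N^n$ such functions at scale $l$. They and their gradients are uniformly bounded. Consider a direction $\dot x$, along which $y$ and $u$ have derivatives $\dot y$ and $\dot u$. Since $P_N\le N=q^2$, the second derivative of $\phi_{a,\xi,t}$ in this direction is at most
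\[
CN^{-2}P_N(u)\big(N|\dot u|+q\|\dot y\|\big)^2\le C\big(P_N(u)\dot u^2+\|\dot x\|^2\big)
\]
in absolute value. Since $\dot u^2\le n\|\dot x\|^2$, the second derivative of
\[
\psi_{a,t}(x)=\Psi_N(u)+n\|x\|^2+C'
\]
is at least $P_N(u)\dot u^2+\|\dot x\|^2$. So, for a large constant $C'$ and a small constant $c'>0$, all the functions
\begin{equation}\label{family}
\psi_{a,t}+c'\vartheta_{a,\xi,t}\,\phi_{a,\xi,t},\qquad|\vartheta_{a,\xi,t}|\le1,
\end{equation}
are nonnegative and convex. After division by a constant they belong to $\mathcal C_n$. The amplitudes $\vartheta$ are chosen below.

\medskip\noindent\textit{Orthogonality}. Let $E_l\subset L^2(\Omega_n)$ be the span of the functions $\phi$ of scale $l$. Their frequencies $\omega$ in the variable $s$ are integers with $2N<|\omega|<4N$, so the spaces $E_l$ are mutually orthogonal. For $5N/2\le\omega<7N/2$, the $\omega$-th Fourier coefficient in $s$ of $\sum b_{a,\xi,t}\phi_{a,\xi,t}$ is
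\[
\frac{1-|\omega-3N|/N}{2N^2}\sum_{a,\xi}\Big(\sum_tb_{a,\xi,t}e^{-2\pi i\omega t/N}\Big)e^{2\pi i\langle\omega a+\xi,y\rangle}.
\]
Since $\omega/q\ge2q$, the vectors $\omega a+\xi$ are distinct and form a product of $1$-separated sets. Apply Lemma \ref{LIng} in each coordinate of $y$. Then sum over the $N$ consecutive values of $\omega$ and use the discrete Parseval identity. This gives
\begin{equation}\label{riesz}
\Big\|\sum b_{a,\xi,t}\phi_{a,\xi,t}\Big\|_{L^2}^2\ge cN^{-3}\|b\|^2 .
\end{equation}

\noindent\textit{The amplitudes}. The number of functions $\psi_{a,t}$ over all scales is at most $2\cdot4^{K(n+1)/2}$. Since $(n+1)/2<3n/4$, this is at most $N^n/2$ for each of our scales when $K$ is large. Put $D=N^n$, and identify $E_l$ with $\R^D$ through the basis $(\phi_{a,\xi,t})$. The $L^2$ projections onto $E_l$ of all the functions $\psi$ then lie in a subspace $H_l\subset\R^D$ of dimension $D/2$.

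The points of $[-1,1]^D$ within distance $\delta\sqrt D$ of $H_l$ lie in a product of two $(D/2)$-dimensional balls, of radii $\sqrt D$ and $\delta\sqrt D$. This product has volume at most $(C\sqrt\delta)^D$, which is less than $1$ for a small constant $\delta$. Its $2^D$ images under sign changes cannot cover the cube. So we can choose $\vartheta\in[-1,1]^D$ such that every sign change of $\vartheta$ is at distance at least $\delta\sqrt D$ from $H_l$.

Let $F$ be any signed sum of all the functions (\ref{family}). By (\ref{riesz}), its projection onto $E_l$ has squared norm at least $cN^{n-3}$. Therefore
\[
2^n\|F\|_\infty^2\ge\|F\|_{L^2}^2\ge c\sum_{3K/4<l\le K}4^{l(n-3)} .
\]
The family has at most $2\cdot4^{nK}$ members. Given $m$, take the largest $K$ with $2\cdot 4^{nK}\le m$ and add null functions. This proves the lower bounds.

For the last assertion, note that $\sum_{j\in J}f_j-\frac12\sum_if_i$ is half of a signed sum for every set $J$. Take $k=m/2$ in (\ref{main}), with $m$ even, and $t=1/2$ in Corollary \ref{Crobust}. \eop

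\begin{remark}
Theorem \ref{Tlower} gives lower bounds only. The exact order of growth of the best constant in (\ref{main}) for $n\ge3$ is not determined here.
\end{remark}

\section{Sums of subaffine functions and of convex sets}

In the terminology of \cite{DGV2}, a function is \textit{subaffine} if it has the form $\sigma_A-t$, where $\sigma_A$ is the support function of a nonempty closed convex set and $t\in\R$. Adding support functions amounts to adding the sets. The Hausdorff distance $d_H(A,B)$ between compact convex sets is the maximum of $|\sigma_A-\sigma_B|$ on the unit ball. Thanks to homogeneity, one more variable is allowed than in Theorem \ref{Tconvex}.

\begin{proposition}[Steinitz lemma for Minkowski sums]\label{PMink}
For an integer $d\ge1$, the following statements are equivalent:\newline
$(i)$ $d\le3$.\newline
$(ii)$ There is $C$ such that any nonempty compact convex subsets $A_1,\dots,A_m$ of the unit ball of $\R^d$ admit a permutation $\pi$ with
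\[
d_H\Big(\sum_{j\le k}A_{\pi(j)},\ \frac km\sum_{i\le m}A_i\Big)\le C\quad\text{for all }k\le m .
\]
$(iii)$ There is $C$ such that every such family can be split into two parts whose Minkowski sums are at Hausdorff distance at most $C$ (an empty sum being $\{0\}$).
\end{proposition}

\pf $[(i)\Longrightarrow(ii)]$ We may assume $d=3$. The restrictions of $\sigma_{A_i}/2$ to the six facets of $\Omega_3$ define a map $\Omega_2\to\R^6$ with components in $\mathcal C_2$. Apply Theorem \ref{Tconvex} and use positive homogeneity.

$[(ii)\Longrightarrow(iii)]$ Split the ordered family after $\lfloor m/2\rfloor$ terms.

$[(iii)\Longrightarrow(i)]$ Suppose $d\ge4$, and take the smooth functions $f_i$ of Theorem \ref{Tlower} with $n=d-1$. Let $A_i$ be the convex hull of
\[
\big\{\big(\nabla f_i(x),\ f_i(x)-\langle\nabla f_i(x),x\rangle\big):\ x\in\Omega_n\big\}.
\]
These compact sets lie in a ball whose radius depends only on $d$, and $\sigma_{A_i}(x,1)=f_i(x)$ on $\Omega_n$. After rescaling, Theorem \ref{Tlower} contradicts $(iii)$. \eop

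\begin{remark}
Let $d\le3$, let the $A_i$ be as in $(ii)$, and let $f_i=\sigma_{A_i}-t_i$ with $|t_i|\le1$. Adding $t_i$ as a seventh component, we obtain a permutation with
\[
\Big|\sum_{j\le k}f_{\pi(j)}(x)-\frac km\sum_{i\le m}f_i(x)\Big|\le C(1+\|x\|)\quad\text{for all }k\le m,\ x\in\R^d .
\]
\end{remark}

\begin{example}
Let $A\subset\R^3$ be a zonoid, normalized so that $\sigma_A=\int|\langle u,\cdot\rangle|\,d\mu(u)$ for a probability measure $\mu$ on the unit sphere. The diagonal argument of Corollary \ref{Cseq}, applied to $(ii)$, gives a sequence of unit vectors $u_j$ with $d_H\big(\frac1k\sum_{j\le k}[-u_j,u_j],A\big)\le C/k$ for every $k$.
\end{example}

\section{Ordering the constraints of inconsistent systems}

Consider a system
\[
(\mathrm S)\qquad\{f_i(x)\le0,\ i\in I\},\qquad f_i\in\mathcal C_n,
\]
with no solution in $\Omega_n$. Its robust sum is then $f=\sum_{i\in I}f_i^+$. Following \cite{DGV2}, we call the minimizers of $f$ the best $\ell_1$-approximate solutions of $(\mathrm S)$. In two unknowns, one chain of finite subsystems serves every linear perturbation of this problem and every additional constraint set.

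\begin{proposition}[Nested subsystems for $\ell_1$ approximation]
Assume that $n\le2$ and that $f$ is finite on $\Omega_n$. There are an absolute constant $C$ and a nondecreasing family $(J_t)$ in $\mathcal F(I)$ with the following property. Let $t\in\,]0,1]$, let $x^*\in\R^n$, let $X\subset\Omega_n$ be nonempty and closed, and let $\hat x$ minimize $\sum_{j\in J_t}f_j^+-t\langle x^*,\cdot\rangle$ on $X$. Then
\[
f(\hat x)-\langle x^*,\hat x\rangle\le\inf_X\big(f-\langle x^*,\cdot\rangle\big)+C/t .
\]
If $|I|=m$, the constraints can be ordered so that, for every $k\le m$, each best $\ell_1$-approximate solution of the first $k$ constraints minimizes the mean residual $\frac1m\sum_if_i^+$ on $\Omega_n$ up to $C/k$.
\end{proposition}

\pf By Corollary \ref{Crobust}, $t^{-1}\sum_{j\in J_t}f_j^+$ is uniformly within $C/t$ of $f$. Subtracting the same linear function from both and restricting to $X$ preserves this bound. So $\hat x$ is $2C/t$-optimal for $f-\langle x^*,\cdot\rangle$ on $X$. The last statement follows in the same way from Theorem \ref{Tconvex} applied to the functions $f_i^+$. \eop

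For linear systems, higher powers of the residuals are smoother, and more unknowns can be allowed.

\begin{proposition}[Linear systems and $\ell_q$ approximation]
Let $q\ge1$, $n<2q+1$ and $\rho>0$. Consider inequalities $\langle a_i,x\rangle\le b_i$, $i\le m$, in $\R^n$, with $\|a_i\|=1$ and $|b_i|\le\rho$. Then the functions $f_i=\big((\langle a_i,\cdot\rangle-b_i)^+\big)^q$ admit a permutation satisfying (\ref{main}) with $C=C(n,q,\rho)$. In particular, this holds for least squares residuals in at most four unknowns.
\end{proposition}

\pf Choose $s$ with $n/2<s<q+1/2$. Let $\psi$ be a smooth compactly supported function equal to $1$ on the ball of radius $\sqrt n+\rho$. The function $(x_1^+)^q\psi(x)$ belongs to the Sobolev space $H^s(\R^n)$. On $\Omega_n$, each $f_i$ agrees with the composition of this function and a rigid motion, and such compositions preserve the $H^s$ norm. Since $s>n/2$, the space $H^s(\R^n)$ embeds into the bounded H\"older functions of some exponent $a>0$. So Proposition \ref{PHolder} applies, with $\Lambda$ the restriction to $\Omega_n$. \eop

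\begin{thebibliography}{99}

\bibitem{AH} Ambrus, G., Heck, R.: A note on the Steinitz Lemma. arXiv:2505.09465 (2025)

\bibitem{Ba90} Banaszczyk, W.: The Steinitz theorem on rearrangement of series for nuclear spaces. J. Reine Angew. Math. 403 (1990)

\bibitem{Ba12} Banaszczyk, W.: On series of signed vectors and their rearrangements. Random Structures Algorithms 40 (2012)

\bibitem{BDGL} Bansal, N., Dadush, D., Garg, S., Lovett, S.: The Gram--Schmidt walk: a cure for the Banaszczyk blues. Theory Comput. 15 (2019)

\bibitem{BN} Bansal, N., Nikolov, A.: Discrepancy Theory: An Algorithmic and Geometric Perspective. arXiv:2608.00140 (2026)

\bibitem{Be} Beck, J.: A discrepancy problem: balancing infinite dimensional vectors. In: Number Theory -- Diophantine Problems, Uniform Distribution and Applications. Springer (2017)

\bibitem{BLM} Bourgain, J., Lindenstrauss, J., Milman, V.: Approximation of zonoids by zonotopes. Acta Math. 162 (1989)

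\bibitem{Ci} Ciesielski, Z.: On the isomorphisms of the spaces $H_\alpha$ and $m$. Bull. Acad. Polon. Sci. 8 (1960)

\bibitem{CMP} Cohen, M.B., Musco, C., Pachocki, J.: Online row sampling. In: APPROX/RANDOM (2016)

\bibitem{DGV1} Dinh, N., Goberna, M.A., Volle, M.: Duality for the robust sum of functions. arXiv:1811.02522 (2018)

\bibitem{DGV2} Dinh, N., Goberna, M.A., Volle, M.: Primal-dual optimization conditions for the robust sum of functions with applications. arXiv:1911.02552 (2019)

\bibitem{GS} Grinberg, V.S., Sevast'yanov, S.V.: Value of the Steinitz constant. Funct. Anal. Appl. 14 (1980)

\bibitem{In} Ingham, A.E.: Some trigonometrical inequalities with applications to the theory of series. Math. Z. 41 (1936)

\bibitem{Ma} Matou\v sek, J.: Improved upper bounds for approximation by zonotopes. Acta Math. 177 (1996)

\bibitem{RR} Reis, V., Rothvoss, T.: Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147 (2026)

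\bibitem{Ro} Roth, K.F.: On irregularities of distribution. Mathematika 1 (1954)

\bibitem{Si} Siegel, J.W.: Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285 (2023)

\bibitem{St} Steinitz, E.: Bedingt konvergente Reihen und konvexe Systeme. J. Reine Angew. Math. 143 (1913)

\end{thebibliography}

\end{document}
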